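# HOW MANY NETWORK TRAJECTORIES DO POLICY EFFECTS NEED? EXACT EXPONENTS UNDER UNIT-SPECIFIC FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent guarantees for policy effects under dynamic interference require many independent trajectories of one network. We determine how far a larger network can replace them. Our model has $N$ non-interacting neighborhoods with binary histories, each governed by its own unknown, arbitrarily history-dependent law. In each round, $m$ actionable peers are assigned independently given the history, with probabilities in $[\kappa,1-\kappa]$. As the policy window $L$ grows, fixed accuracy for the population value requires $e^{(\lambda+o(1))L}$ trajectories, and we compute $\lambda$ exactly for every growth rate of $N$. The exponent equals a cross-entropy $\lambda_1$ until $N$ is doubly exponential in $L$. It then falls linearly in $L^{-1}\log\log N$ and stops at a positive constant $\lambda_\infty$, below which the value is unidentified at every network size. The peers' contribution to $\lambda_1$ is linear in $m$. For a Bernoulli$(b)$ policy with $b\ge1/2$, their contribution to $\lambda_\infty$ is $\frac12\{1-(1-b)^m\}\log\frac{1-\kappa}{\kappa}$, which is bounded in $m$. The matching upper and lower bounds both come from incomplete polynomials.

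## 1 INTRODUCTION

A longitudinal network study has two sample sizes: the number $N$ of focal units and the number $R$ of independent trajectories of the same network. DyNICL (Anonymous, 2027) estimates population effects of partial assignment regimes. Its guarantees take $R\to\infty$ with $N$ and the policy window fixed, and its experiments use $R=30$. Since the target averages over units, one might hope to keep $R$ small and increase $N$ instead. With known assignment probabilities this works, because inverse weighting is consistent from one trajectory of many independent neighborhoods.

Unknown assignment changes the problem. DyNICL's theory allows each unit its own assignment and outcome laws, and such a law is observed only $R$ times. A population average can tolerate very noisy unit-level estimates, provided they are nearly unbiased. We therefore ask how many trajectories remove the bias, and how many units then remove the noise.

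We answer both questions on the exponential scale, for non-interacting neighborhoods with binary histories. We retain DyNICL's factorized assignments and strong positivity, and assume no smoothness, Markov structure, or parameters shared between units. There are three contributions:

- We construct two populations whose policy values approach $0$ and $1$, but whose data have the same law for every $N$ whenever $R\le e^{(\lambda_\infty-\delta)L}$, for any fixed $\delta>0$. The construction covers stochastic policies and adapts to direct, peer, total, and interaction effects.
- We give a backward recursion that attains $\lambda_\infty$, and we determine the exact exponent for every growth rate of $N$ (Theorem 4.1).
- For a fixed window, $\Theta(\log m)$ trajectories are necessary and sufficient in a large enough network (Theorem 4.2). This result assumes that a round consists of a fixed number of groups of at most $m$ conditionally independent bits, all with probabilities in $[\kappa,1-\kappa]$.

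## 2 Related Work

**Longitudinal and network policy evaluation.** The g-formula identifies sequential policy values from the full observational law (Robins, 1986). Estimating it without smoothness or known propensities is difficult even for one decision (Robins & Ritov, 1997; Zeng et al., 2024). Recent minimax and off-policy results for networks use known randomization (Kandiros et al., 2026; Loomba & Eckles, 2026). Jajoo (2026) proves an exponential lower bound with a known history-dependent logger and latent states. Our obstruction occurs with fully observed histories and survives an unlimited number of units.

**Few observations per unit.** Short panels often identify average effects only partially (Chernozhukov et al., 2013; Bonhomme et al., 2023). Closest to our problem, Lee & Weidner (2021) bound a single-decision effect by pooling a fixed number of observations, using polynomials in the propensity. Ma et al. (2022) use Chebyshev polynomials for bandit evaluation with unknown propensities, following Wu & Yang (2019). Vinayak et al. (2019) show that the benefit of additional units saturates when learning a population of Bernoulli parameters. Applying a one-variable Chebyshev approximation to the probability of a whole history gives an exponent linear in $m$, whereas we show that the optimal exponent is bounded in $m$. To our knowledge, neither that exponent nor its trade-off with $N$ was known.

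**Incomplete polynomials.** Lorentz (1977) studied polynomials of degree $n$ with a zero of order $\theta n$ at the origin. If bounded on $[0,1]$, they tend to zero below $\theta^2$ (see also Kemperman & Lorentz, 1979). Saff & Varga (1978) and von Golitschek (1980) proved the converse approximation theorem. We use both directions. Our propagation of signs through histories resembles the composition of dual polynomials in approximate-degree lower bounds (Sherstov, 2013).

## 3 Problem Setup

### 3.1 Local Histories and Unit-Specific Laws

A focal unit's record is a sequence of *stages*, followed by an outcome $Y\in[0,1]$. A stage $e$ has $d_e$ bits and a floor $\kappa_e\in[0,1/2)$. Given the preceding history $h$, its bits are independent, with success probabilities
$$\pi=\pi^h\in[\kappa_e,1-\kappa_e]^{d_e}.$$
Write $\pi_j(v)$ for the probability that bit $j$ equals $v$, and $\pi(x)=\prod_j\pi_j(x_j)$.

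There are $L\ge1$ rounds with the same layout. Each begins with an *actionable stage* of $m\ge1$ peer assignments, with floor $\kappa\in(0,1/2)$. A fixed, possibly empty, list of *natural stages* follows, recording the other assignments and the intermediate outcomes. Bits with an unrestricted joint law are represented by consecutive one-bit stages with floor zero. After round $L$ come the focal treatment, a one-bit stage with floor $\kappa$, and then $Y$. Put $\Gamma=(1-\kappa)/\kappa$.

Let $\mathcal P$ contain all such laws, with arbitrary dependence on history. Unit $i$ has an unknown law $P_i\in\mathcal P$, which is part of the fixed design. We observe $R$ records from each $P_i$, independently across trajectories and units.

Generating the stages in order satisfies DyNICL's identification assumptions, with the vector of lagged peer assignments as exposure. Our lower bounds therefore apply to any class of networks that contains this one.

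### 3.2 Partial Regimes and Trajectory Complexity

A regime $g$ draws actionable bits independently from Bernoulli$(b)$ and the focal treatment from Bernoulli$(a)$. Natural stages keep their conditional laws. Let $g_\pi$ be the law of a stage under the regime, so $g_\pi(x)=\pi(x)$ at natural stages. With $P^g$ the resulting law of the record, define
$$V(P)=\mathbb E_{P^g}Y,\qquad \Psi=\frac1N\sum_{i=1}^NV(P_i).$$
DyNICL's four regimes use $a\in\{0.2,0.8\}$ and $b\in\{0.3,0.7\}$. Indexing the low and high levels by $0$ and $1$, its effects are
$$\Psi^{10}-\Psi^{00},\quad \Psi^{01}-\Psi^{00},\quad \Psi^{11}-\Psi^{00},\quad \Psi^{11}-\Psi^{10}-\Psi^{01}+\Psi^{00}.\tag{1}$$

Allowing randomized estimators, the minimax risk is
$$\mathfrak R(N,R)=\inf_{\widehat\Psi}\ \sup_{P_1,\dots,P_N\in\mathcal P}\{\mathbb E(\widehat\Psi-\Psi)^2\}^{1/2}.$$
For accuracy $\varepsilon$, let $R^*(N)$ be the least $R$ with $\mathfrak R(N,R)\le\varepsilon$, and let $R_\infty=\min_NR^*(N)$.

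### 3.3 Identification from Finitely Many Trajectories

Infinitely many units need not reveal $\Psi$. In the simplest case, the classical Chebyshev argument gives the remaining error exactly. Here $T_R$ is the Chebyshev polynomial of degree $R$.

**Proposition 3.1** (One peer, always treated)**.** *If $m=1$, there are no natural stages, and $a=b=1$, then*
$$\inf_N\mathfrak R(N,R)=\left[2\,T_R\!\left(\frac{\Gamma^{L+1}+1}{\Gamma^{L+1}-1}\right)\right]^{-1}.$$

Appendix B.5 gives the proof. This regime visits a single history. Stochastic policies and feedback spread the value over exponentially many histories, which must be handled simultaneously.

## 4 Methodology

We track how many trajectories remain usable as a history grows. Sections 4.1–4.3 explain the constructions informally, Section 4.4 states the guarantees, and Appendix B proves them.

### 4.1 The Cost of One Stage

Suppose $n$ trajectories of a unit share a history $h$, and the regime moves to $hx$. About $n\pi(x)$ of them also reach $hx$. Ordinary matching thus loses the factor $\pi(x)$.

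Alternatively, choose $k$ trajectories in advance and use them only if all reach $hx$. This multiplies the estimator's mean by the unknown factor $\prod_j\pi_j(x_j)^k$. The remaining trajectories can estimate a polynomial correction without bias. By conditional independence, the same trajectories serve for every bit.

For each bit, we then need a bounded polynomial of degree at most $n$ that is divisible by $t^k$ and close to one at $t=\pi_j(x_j)$. The theory of incomplete polynomials places the threshold at $k/n=\sqrt{\omega(\pi,x)}$, where
$$\omega(\pi,x)=\frac{\min_j\pi_j(x_j)}{1-\kappa_e}.$$
The two methods suggest two exponents, with sums over the stages of one round:
$$\lambda_1=\sum_e\max_\pi\mathbb E_{x\sim g_\pi}\log\frac1{\pi(x)},\qquad
\lambda_\infty=\frac12\sum_e\max_\pi\mathbb E_{x\sim g_\pi}\log\frac1{\omega(\pi,x)}.\tag{2}$$
Both expectations are continuous in $\pi$, with zero-probability terms omitted. The exponents satisfy $0<\lambda_\infty\le\lambda_1/2$.

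### 4.2 Backward-Q with a Trajectory Budget

The best choice of $k$ depends on the unknown $\pi$. We therefore index each continuation by a *budget* $n$, the number of trajectories available at its history, and recurse:
$$q_{h,n}=\sum_xg_\pi(x)\sum_\ell w_\ell(\pi,x)\,q_{hx,k_\ell}.\tag{3}$$
The polynomial weights $w_\ell$ concentrate on budgets $k_\ell\approx n\sqrt{\omega(\pi,x)}$. Each $q_{h,n}$ has an exactly unbiased estimator, but its variance can be exponential in $n$. We use matching in the early rounds and switch to Eq. (3) when the required budget is small enough for $N$ units to average out the noise.

### 4.3 Indistinguishable Populations

The lower bound runs the same accounting forward. Each history carries a hidden sign, and a budget specifying how many trajectories can pass through it without revealing that sign. A random choice of $\pi$ reduces the budget by about $\sqrt\omega$ while almost always preserving the sign. Once the budget reaches zero, the sign can determine $Y$ without affecting the law of the observed data.

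### 4.4 Minimax Guarantees

**Theorem 4.1** (Exact trade-off between units and trajectories)**.** *Fix the layout of a round, $a,b\in[0,1]$, and $\varepsilon\in(0,1/2)$. Let $L\to\infty$, and let $N=N_L$ satisfy $L^{-1}\log\log(3N)\to\nu\in[0,\infty]$. Then*
$$\frac{\log R^*(N)}L\longrightarrow(1-\alpha)\lambda_1+\alpha\lambda_\infty,\qquad \alpha=\min\{1,\nu/\lambda_\infty\},\tag{4}$$
*and $L^{-1}\log R_\infty\to\lambda_\infty$. For $0<\varepsilon<0.1$, the same limits hold for each effect in Eq. (1), with the exponents evaluated at $b=0.7$.*

Suppose each round has $d_0$ unrestricted bits after its actionable stage, and put $\beta=\max(b,1-b)$. Then
$$\lambda_1=m\Big\{\beta\log\tfrac1\kappa+(1-\beta)\log\tfrac1{1-\kappa}\Big\}+d_0\log2,\qquad
\lambda_\infty=\frac{\{1-(1-\beta)^m\}\log\Gamma+d_0\log2}{2}.\tag{5}$$
To verify this, note that both actionable-stage objectives in Eq. (2) are convex in $\pi$, so a vertex maximizes them. At a vertex, $\omega=1/\Gamma$ unless $x$ is the most likely natural assignment, in which case $\omega=1$. The smallest possible policy probability of that assignment is $(1-\beta)^m$. An unrestricted bit has maximal entropy $\log 2$.

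Although $\lambda_\infty$ is bounded in $m$, the number of trajectories still grows slowly with $m$.

**Theorem 4.2** (Many actionable peers)**.** *Suppose every stage has at most $m$ bits and floor at least $\kappa$. Let $S$ be the total number of stages. For a regime value and $\varepsilon\in(0,1/2)$,*
$$\frac{\log m-\log\big(8\log\frac2{1-2\varepsilon}\big)}{2\log\frac2{1-2\kappa}}\ \le\ R_\infty\ \le\ \Big(\frac3\kappa\Big)^{S}\Big\lceil4\log\frac{2mS}\varepsilon\Big\rceil .$$
*In particular, $R_\infty=\Theta(\log m)$ for fixed $S,\kappa,\varepsilon$.*

## 5 Numerical Evaluation

Table 1 evaluates Eq. (5) at $b=0.7$ and $\kappa=0.1$, both used in DyNICL's simulations, with one unrestricted binary outcome per round.

Table 1: Asymptotic factor by which each additional round multiplies the required number of trajectories.

| Actionable peers $m$ | Fixed or singly exponential $N$: $e^{\lambda_1}$ | Unlimited $N$: $e^{\lambda_\infty}$ |
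|---|---|---|
| 1 | 10.3 | 3.05 |
| 3 | 277 | 4.12 |
| 12 | $7.3\times10^8$ | 4.24 |

The obstruction also appears at short windows. In the setting of Proposition 3.1, with $\kappa=0.1$ and $R=30$, the risk at every $N$ is at least $0.388$ for $L=3$ and $0.498$ for $L=5$. Always reporting $1/2$ has risk $0.5$.

## 6 Conclusion

With unrestricted unit-specific feedback, no network size removes the exponential cost of the policy window. Additional units can remove the exponential cost of the number of peers, but lowering the exponent in $L$ at all requires doubly exponentially many units. These are worst-case results, and our estimator establishes the threshold rather than offering a practical method. The upper bounds are proved for independent neighborhoods with binary histories. A guarantee for long windows and few trajectories needs further structure, such as known propensities, smoothness, or parameter sharing of the kind used in DyNICL's implementation.

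## REFERENCES

Anonymous. Estimating causal effect trajectories under dynamic network interference. Under review at ICLR, 2027.

S. Bonhomme, K. Dano, and B. Graham. Identification in a binary choice panel data model with a predetermined covariate. *SERIEs*, 14, 2023.

V. Chernozhukov, I. Fernández-Val, J. Hahn, and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica*, 81(2), 2013.

R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Model-free Monte Carlo-like policy evaluation. In *AISTATS*, 2010.

P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

J. H. B. Kemperman and G. G. Lorentz. Bounds for polynomials with applications. *Indagationes Mathematicae*, 1979.

S. Lee and M. Weidner. Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243, 2021.

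S. Loomba and D. Eckles. Off-policy causal estimation in networks. arXiv:2609.02756, 2026.

G. G. Lorentz. Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*. Academic Press, 1977.

C. Ma, B. Zhu, J. Jiao, and M. Wainwright. Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory*, 68(8), 2022.

J. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7, 1986.

J. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

E. B. Saff and R. S. Varga. Uniform approximation by incomplete polynomials. *International Journal of Mathematics and Mathematical Sciences*, 1, 1978.

A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6), 2013.

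R. K. Vinayak, W. Kong, G. Valiant, and S. Kakade. Maximum likelihood estimation for learning populations of parameters. In *ICML*, 2019.

M. von Golitschek. Approximation by incomplete polynomials. *Journal of Approximation Theory*, 28, 1980.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 47(2), 2019.

Z. Zeng, S. Balakrishnan, Y. Han, and E. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A NOTATION

**Histories.** Histories form a tree, in which $hx$ is a child of $h$. A *continuation* from $h$ is the rest of a record under the natural law. We write $P(h)$ for the natural probability of $h$, and $V_h$ for the regime value starting from $h$. There are $S_0$ stages per round and $S=S_0L+1$ in total.

**Norms and constants.** $\|Q\|_I$ is the maximum of $|Q|$ on $I$, and $\|Q\|_1$ is the sum of the absolute coefficients of $Q$. Positive constants $c,C$ may depend on the layout, the policy, and fixed tolerances. They do not depend on $L,N,R$, the budget, or the unit's law.

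## B LOWER BOUNDS AND ESTIMATION THEORY

### B.1 Polynomial tools

We use three published facts.

- **Markov's inequality.** If $\deg Q\le n$, then $\|Q'\|_{[0,u]}\le2n^2u^{-1}\|Q\|_{[0,u]}$.
- **Chebyshev's extremal property.** For $0<p<u$, the maximum of $|Q(0)|$ subject to $\deg Q\le n$ and $\|Q\|_{[p,u]}\le1$ is $T_n\big(\frac{u+p}{u-p}\big)$.
- **Approximation by incomplete polynomials** (Saff & Varga, 1978; von Golitschek, 1980). Let $0<\theta<1$. Every continuous function on $[0,1]$ that vanishes on $[0,\theta^2]$ is a uniform limit of polynomials $\sum_{j=k}^Dc_jt^j$ with $k\ge\theta D$.

The next lemma is a form of Lorentz's theorem. We include a short proof.

**Lemma B.1** (Decay below $\theta^2$)**.** *Let $0<\theta<1$ and $0<p<\theta^2u$. There is $c>0$ such that every polynomial $Q$ of degree at most $n$, with a zero of order $k\ge\theta n$ at the origin, satisfies*
$$|Q(p)|\le e^{-cn}\|Q\|_{[\theta^2u,u]}.$$

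*Proof.* Rescale to $u=1$. Set $t(z)=(\theta^2-z^2)/(1-z^2)$ and
$$F(z)=Q(t(z))\Big(\frac{1-z}{1+z}\Big)^n\Big(\frac{\theta+z}{\theta-z}\Big)^k.$$
The singularities at $z=1$ and $z=\theta$ are removable, so $F$ is bounded and analytic in the right half-plane. On the imaginary axis, both fractions have modulus one and $t(z)\in[\theta^2,1]$. The maximum principle gives $|F|\le\|Q\|_{[\theta^2,1]}$.

Choose $z\in(0,\theta)$ with $t(z)=p$. Then
$$|Q(p)|\le\|Q\|_{[\theta^2,1]}\exp\big[-2n\{\theta\operatorname{artanh}(z/\theta)-\operatorname{artanh}z\}\big].$$
The power series of $\operatorname{artanh}$ shows that the expression in braces is positive. □

**Lemma B.2** (Random signs)**.**

*(a) Let $I$ be a compact interval containing $p$. Let $\mathcal Q_0,\mathcal Q_1$ be linear spaces of polynomials on which $|Q(p)|\le\gamma\|Q\|_I$. There is a random triple $(t,s_0,s_1)\in I\times\{\pm1\}^2$ that equals $(p,1,1)$ with probability at least $1-2\gamma$ and satisfies $\mathbb E[s_vQ(t)]=0$ for all $Q\in\mathcal Q_v$.*

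*(b) For $0<p<u$, there is a random pair $(t,s)\in[p,u]\times\{\pm1\}$ with $\mathbb E[sQ(t)]=Q(0)/T_R\big(\frac{u+p}{u-p}\big)$ whenever $\deg Q\le R$.*

*Proof.* (a) The Hahn–Banach and Riesz theorems give signed measures $\mu_v$ on $I$ with $\|\mu_v\|\le\gamma$ and $\int Q\,d\mu_v=Q(p)$ on $\mathcal Q_v$. Choose among three cases with probabilities proportional to $1,\|\mu_0\|,\|\mu_1\|$. In the first, output $(p,1,1)$. In the case belonging to $\mu_v$, draw $t$ from $|\mu_v|/\|\mu_v\|$, put $s_v=-(d\mu_v/d|\mu_v|)(t)$, and make the other sign an independent fair sign. Then $\mathbb E[s_vQ(t)]$ is proportional to $Q(p)-\int Q\,d\mu_v=0$.

(b) Represent $Q\mapsto Q(0)$ by a signed measure $\mu$ on $[p,u]$ of norm $T_R\big(\frac{u+p}{u-p}\big)$. Draw $t$ from $|\mu|/\|\mu\|$ and put $s=(d\mu/d|\mu|)(t)$. □

**Lemma B.3** (Two priors)**.** *Let $\Pi_+,\Pi_-$ be priors on $\mathcal P$ under which the means of a regime value, or of an effect in Eq. (1), differ by $\Delta$. If the mixture laws of one unit's $R$ records are within total variation $\gamma$, the minimax risk for that target is at least $(\Delta-4N\gamma)/2$.*

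*Proof.* Draw $P_1,\dots,P_N$ independently from one of the priors. Clipping an estimator to $[-2,2]$ cannot increase its risk. Its two expectations then differ by at most $4N\gamma$. Each is within its worst-case risk of the corresponding prior mean of the target. □

### B.2 The lower bound in Theorem 4.1

Relabel the actionable bits so that $b\ge1/2$, and fix $\delta\in(0,\lambda_\infty)$. Split $L=L_1+L_2+L_3$, where $L_3=\lceil\sqrt L\rceil$, $L_2$ is of order $L$, and $L_1$ is either zero or of order $L$. Put
$$K=\lfloor e^{(\lambda_\infty-\delta)L_2}\rfloor,\qquad p_*=e^{-(\lambda_1-\delta)L_1},\qquad n_0=\lceil\log^2L\rceil .$$

We build a prior $\Pi_\sigma$ for each $\sigma\in\{\pm1\}$. Histories receive a deterministic budget $n(h)$ and a random sign $\sigma(h)$. Parameters drawn at different histories are independent. In a *plain step*, all bits are fair coins and children inherit the budget and sign.

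**First $L_1$ rounds.** Use fixed probabilities attaining the maxima in $\lambda_1$. Call a history at the end of these rounds *rare* if $P(h)\le p_*$. If $L_1=0$, the root is rare. Rare histories receive budget $K$ and sign $\sigma$. Below the other histories, all bits and $Y$ are fair coins.

**Next $L_2$ rounds.** For each stage type, choose allowed probabilities $p_j\in(0,1)$. For $\eta>0$, define
$$\theta_{j,v}=\min\Big\{1,\ e^\eta\sqrt{p_j(v)/(1-\kappa_e)}\Big\},\qquad\theta(x)=\min_j\theta_{j,x_j}.$$
Let $j(x)$ be a fixed minimizer. By Eq. (2) and continuity, we may fix these choices so that
$$\sum_e\mathbb E_{x\sim g_p}\log\frac1{\theta(x)}>\lambda_\infty-\delta.\tag{6}$$

If the budget $n$ at $h$ is at most $n_0$, take a plain step. Otherwise, for each bit $j$, let $\mathcal Q_{j,1}$ and $\mathcal Q_{j,0}$ consist of the polynomials of degree at most $n$ that are divisible by
$$t^{\lfloor\theta_{j,1}n\rfloor+1}\quad\text{and}\quad(1-t)^{\lfloor\theta_{j,0}n\rfloor+1},$$
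respectively. If $\theta_{j,v}=1$, the space is $\{0\}$. If $\theta_{j,v}<1$, Lemma B.1 applies in the variable $t$ or $1-t$. Thus Lemma B.2(a) applies with $I=[\kappa_e,1-\kappa_e]$, $p=p_j$, and $\gamma=e^{-cn}$.

Draw the resulting triples $(t_j,s_{j,0},s_{j,1})$ independently over $j$, and set
$$\pi_j^h=t_j,\qquad n(hx)=\lfloor\theta(x)n\rfloor,\qquad\sigma(hx)=\sigma(h)\,s_{j(x),x_{j(x)}}.$$

**Last $L_3$ rounds.** Let $\ell$ be the least integer with $\Gamma^\ell\ge2n_0^3$. Divide these rounds into blocks of $\ell$ rounds, each treated as one step of the tree. Leftover rounds are plain. So are blocks whose starting budget lies outside $[1,n_0]$.

In every other block, give the first actionable peer's $\ell$ assignments a mixture of the laws Bernoulli$(\kappa)^{\otimes\ell}$ and Bernoulli$(1-\kappa)^{\otimes\ell}$. Make all other bits independent fair coins. This respects the floors and the within-stage independence. The block's law is affine in the probability $t\in I=[\kappa^\ell,(1-\kappa)^\ell]$ that this peer is treated throughout.

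If $\deg Q\le n_0$ and $Q(0)=0$, Markov's inequality gives
$$\|Q\|_{[0,\kappa^\ell]}\le 2n_0^2\Gamma^{-\ell}\|Q\|_{[0,(1-\kappa)^\ell]}\le n_0^{-1}\|Q\|_{[0,(1-\kappa)^\ell]}.$$
For $n_0\ge2$, the last maximum is therefore attained on $I$, and $|Q(\kappa^\ell)|\le n_0^{-1}\|Q\|_I$. Draw $(t,s)$ using Lemma B.2(a) for this space. Children in which the peer is treated throughout receive budget zero and sign $\sigma(h)s$. The other children inherit the budget and sign.

**Outcome.** The focal treatment is a plain step. At a final history $h$ with budget zero, let $Y$ be Bernoulli with mean $\{1+\sigma(h)\chi(h)\}/2$. Otherwise, let $Y$ be a fair coin. Here $\chi$ is a fixed $\{0,1\}$-valued function. For a regime value we take $\chi\equiv1$.

**Lemma B.4** (Invariance within the budget)**.** *After averaging over the parameters drawn at and below $h$, the law of at most $n(h)$ continuations from $h$ does not depend on $\sigma(h)$.*

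*Proof.* Use backward induction. At a final history, either the budget is zero and there are no observations, or $Y$ is a fair coin.

At an earlier history, fix $n\le n(h)$ continuations with first steps $x^1,\dots,x^n$. Write $\sigma(hx)=\sigma(h)s_x$. Given $\sigma(hx)=\pm1$, the data below $hx$ have a mixture probability that we write as $A_x\pm B_x$. By induction, $B_x=0$ unless more than $n(hx)$ continuations enter $hx$. The probability of all the data is
$$\mathbb E\Big[\prod_{r=1}^nP(x^r\mid h)\prod_x\{A_x+\sigma(h)s_xB_x\}\Big].$$
Expand the second product. A term depends on $\sigma(h)$ only if it selects $B_x$ on a set $\mathcal A$ of odd size. It therefore suffices to prove
$$\mathbb E\Big[\prod_rP(x^r\mid h)\prod_{x\in\mathcal A}s_x\Big]=0\tag{7}$$
when $|\mathcal A|$ is odd and every child in $\mathcal A$ receives more continuations than its budget. At a plain step, no such set exists.

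At a stage in the middle $L_2$ rounds, some bit $j$ equals $j(x)$ for an odd number of $x\in\mathcal A$. Among those children, exactly one value $v$ of $x_j$ occurs an odd number of times. The expectation in Eq. (7) factors over bits, and the factor for bit $j$ is
$$\mathbb E\Big[s_{j,v}\prod_rt_j^{x^r_j}(1-t_j)^{1-x^r_j}\Big].$$
At least one $x\in\mathcal A$ has $j(x)=j$ and $x_j=v$. Hence more than $\lfloor\theta_{j,v}n(h)\rfloor$ continuations have bit $j$ equal to $v$. The displayed product lies in $\mathcal Q_{j,v}$, so the factor vanishes.

In a final block, $\mathcal A$ contains only children in which the first peer is treated throughout. Their signs multiply to $s$, and their probabilities are proportional to $t$. The left side of Eq. (7) is thus $\mathbb E[sQ(t)]$ with $\deg Q\le n_0$ and $Q(0)=0$, which vanishes. □

**Lemma B.5** (Separation under the regime)**.** *Draw $P\sim\Pi_\sigma$ and then a record from $P^g$. With probability $1-o(1)$, it ends with budget zero and sign $\sigma$.*

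*Proof.* By the law of large numbers, the first $L_1$ rounds end at a rare history with probability $1-o(1)$.

A record visits each history at most once, so we may draw its parameters on arrival. In the middle rounds, all triples encountered equal $(p_j,1,1)$, except with probability $O(Le^{-cn_0})=o(1)$. Outside this exception the sign is preserved. Until its budget is at most $n_0$, the record can then be coupled to independent stages with laws $g_p$. By Eq. (6), those stages satisfy $K\prod\theta(x)\le1$ with probability $1-o(1)$. Hence the budget falls to at most $n_0$.

Under the regime, each final block treats the first peer throughout with probability at least $2^{-\ell}$, independently of the other blocks and of the parameters. Since $\ell=O(\log\log L)$ and there are $\lfloor L_3/\ell\rfloor$ blocks, such a block occurs with probability $1-o(1)$. At the first one, the budget becomes zero, and the sign is preserved with probability at least $1-2/n_0$. □

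*Proof of the lower bound.* By Lemma B.5, the prior means of $V$ differ by $1-o(1)$.

First take $L_1=0$. For $R\le K$, Lemma B.4 shows that the two data laws coincide. Lemma B.3 gives risk at least $1/2-o(1)$ for every $N$. Letting $\delta\downarrow0$ proves the lower bound for $R_\infty$ and for $\alpha=1$.

If $\alpha<1$, fix $\alpha'\in(\alpha,1)$, put $L_2=\lfloor\alpha'L\rfloor$, and choose $\delta$ with $(\lambda_\infty-\delta)\alpha'>\nu$. Suppose $R\le K/(e^2p_*)$. The first $L_1$ rounds have the same law under both priors. Given those rounds, different subtrees are independent. By Lemma B.4, the remaining data also have the same law unless some rare history receives more than $K$ records. The total variation for one unit is therefore at most
$$\gamma=\sum_{h\text{ rare}}\binom R{K+1}P(h)^{K+1}\le R\Big(\frac{eRp_*}K\Big)^K\le Re^{-K}.$$
Our choices give $\log(NR)=o(K)$, so $N\gamma\to0$ and the risk is again at least $1/2-o(1)$. Consequently,
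$$\liminf L^{-1}\log R^*(N)\ge(1-\alpha')\lambda_1+\alpha'\lambda_\infty-\delta.$$
Let $\delta\downarrow0$ and then $\alpha'\downarrow\alpha$.

For the effects in Eq. (1), build the priors for $b=0.3$, whose exponents equal those for $b=0.7$ by symmetry. In the original labels, let $\chi$ indicate that the focal unit is treated and that fewer than half of all actionable bits are one. The prior mean value is $1/2+\sigma a/2+o(1)$ at peer level $0.3$, and $1/2+o(1)$ at peer level $0.7$. The two prior means of each effect differ by at least $0.2-o(1)$. Lemma B.4 holds for any $\chi$, so the same argument gives risk at least $0.1-o(1)$. □

### B.3 Backward recursion with a budget

Call a functional *$n$-estimable at $h$ with bound $M$* if it is the expectation of a known function of $n$ independent continuations from $h$, bounded in absolute value by $M$.

**Lemma B.6** (One backward step)**.** *Fix a child $hx$ at a stage with $d$ bits, and put $t_j=\pi_j(x_j)$. Let $1\le k<n$. Suppose the polynomial $w(t_1,\dots,t_d)$ has degree at most $n-1$ in each variable and is divisible by $(t_1\cdots t_d)^k$. If $q$ is $k$-estimable at $hx$ with bound $M$, then $g_\pi(x)w(t)q$ is $n$-estimable at $h$ with bound $M\|w\|_1$.*

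*Proof.* Split the continuations into groups of sizes $k$, $n-1-k$, and $1$.

If the whole first group enters $hx$, apply the estimator of $q$ to it. Otherwise return zero. This has mean $(t_1\cdots t_d)^kq$.

The quotient $w/(t_1\cdots t_d)^k$ is a combination of monomials $\prod_jt_j^{a_j}$ with $a_j\le n-1-k$. Such a monomial is the probability that, for every $j$, the first $a_j$ members of the second group agree with $x$ in bit $j$. This uses conditional independence of the bits. Combining these indicators estimates the quotient with bound $\|w\|_1$.

At an intervened stage, $g_\pi(x)$ is known. At a natural stage, it is the probability that the last continuation enters $hx$. Multiply the three independent estimates. □

Fix $\eta\in(0,1/4)$ and an integer $J\ge1$. Put $\tau_\ell=e^{-\eta\ell}$, and let $J'$ be the least integer with $\tau_{J'-1}\le L^{-2}$. For a budget $n$, define the nonincreasing sequence
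$$k_\ell=\begin{cases}\lceil e^{-3\eta}\sqrt{\tau_\ell}\,n\rceil,&1\le\ell\le J,\\ \lceil e^{-3\eta}\tau_\ell\,n\rceil,&J<\ell\le J'.\end{cases}$$

**Lemma B.7** (Polynomial steps)**.** *For large $L$, every $n\ge L^5$, and $1\le\ell\le J'$, there is a polynomial $A_\ell:[0,1]\to[0,1]$ of degree at most $n-1$, divisible by $t^{k_\ell}$, such that $\|A_\ell\|_1\le C^n$ and*
$$A_\ell\le e^{-cL}\text{ on }[0,\tau_\ell],\qquad A_\ell\ge1-e^{-cL}\text{ on }[\tau_{\ell-1},1].$$

*Proof.* For $\ell\le J$, apply the approximation theorem with $\theta=\sqrt{\tau_\ell}$ to the piecewise linear function equal to zero below $\tau_\ell$ and one above $\tau_{\ell-1}$. Square a close approximation and divide by its maximum. This gives a fixed polynomial $U:[0,1]\to[0,1]$, of degree $D$, with a zero of order at least $\theta D$ at the origin. It satisfies $U\le1/2$ below $\tau_\ell$ and $U\ge1-\eta/2$ above $\tau_{\ell-1}$. Set
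$$A_\ell(t)=\Pr\{\mathrm{Bin}(M,U(t))\ge(1-\eta)M\},\qquad M=\lfloor(n-1)/D\rfloor.$$
Its zero has order at least $(1-\eta)M\theta D\ge e^{-3\eta}\theta n$ for large $n$. Also $\|A_\ell\|_1\le(1+2\|U\|_1)^M$. Hoeffding's inequality gives the two error bounds.

For $\ell>J$, set
$$A_\ell(t)=\Pr\{\mathrm{Bin}(n-1,t)\ge(n-1)(\tau_\ell+\tau_{\ell-1})/2\}.$$
Its zero has order at least $(n-1)\tau_\ell\ge e^{-3\eta}\tau_\ell n$, and $\|A_\ell\|_1\le3^n$. Since $\tau_{\ell-1}-\tau_\ell\ge cL^{-2}$ and $n\ge L^5$, Hoeffding's inequality again gives the error bounds. □

**Proposition B.8** (A nearly unbiased continuation)**.** *Fix $\delta>0$. Let $h$ have $L_2\le L$ rounds remaining, and put $K=\lceil e^{\lambda_\infty L_2+\delta L}\rceil$. Some statistic of $K$ continuations from $h$ is bounded by $e^{CKL}$ and has mean $V_h+o(1)$, uniformly in $P$, $h$, and $L_2$.*

*Proof.* **Constants.** Choose $\eta<1/4$ with $(6S_0+2)\eta\le\delta$. At intervened stages, $\omega\ge1/\Gamma$. At natural stages, a union bound gives $\Pr(\omega\le y)\le2d_ey$. Thus $\log(1/\omega)$ has a uniformly bounded second moment under $g_\pi$. We can also fix $J$ so that, at every stage and for every $\pi$,
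$$\mathbb E_{g_\pi}\big[\log(1/\omega)\mathbf 1\{\omega\le\tau_{J-1}\}\big]\le\eta.\tag{8}$$

**Recursion.** At final histories, set $q_{h,n}=\mathbb E[Y\mid h]$. At earlier histories, set $q_{h,n}=0$ if $n<L^5$. Otherwise use Eq. (3) with
$$\Phi_0=0,\qquad\Phi_\ell=\prod_jA_\ell\Big(\frac{\pi_j(x_j)}{1-\kappa_e}\Big),\qquad w_\ell=\Phi_\ell-\Phi_{\ell-1}\quad(1\le\ell\le J').$$
Because the budgets $k_\ell$ are nonincreasing, $w_\ell$ satisfies Lemma B.6 with $k=k_\ell$. Each stage multiplies the estimator's bound by at most $e^{CK}$. Hence $q_{h,K}$ is $K$-estimable with bound $e^{CKL}$.

**Replacing the weights by probabilities.** Suppose $\omega\in(\tau_i,\tau_{i-1}]$ with $i<J'$. Lemma B.7 gives $\Phi_\ell\le e^{-cL}$ for $\ell<i$ and $\Phi_\ell\ge1-d_ee^{-cL}$ for $\ell>i$. Let $\widetilde w$ put mass $\Phi_i$ on level $i$ and mass $1-\Phi_i$ on level $i+1$. If instead $\omega\le\tau_{J'-1}$, let $\widetilde w$ put mass $\Phi_{J'}$ on level $J'$ and none elsewhere. In both cases,
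$$\sum_\ell|w_\ell-\widetilde w_\ell|\le\zeta:=CJ'e^{-cL}.$$
Define $\widetilde q$ by the same recursion with weights $\widetilde w$. Then $0\le\widetilde q\le1$, and backward induction gives $|q-\widetilde q|\le(1+\zeta)^S-1=o(1)$.

**Following the budget.** Draw a continuation under the regime. After each stage, draw a level from $\widetilde w$ and replace the budget by $k_\ell$. Stop on the missing mass of $\widetilde w$, or if the budget is below $L^5$ at a nonfinal history. Then $\widetilde q_{h,K}$ is the expectation of $Y$ times the indicator of not stopping. It remains to show that stopping has probability $o(1)$.

Some stage has $\omega\le\tau_{J'-1}$ with probability $O(1/L)$. At every other stage, $\widetilde w$ has total mass one, and the selected level satisfies $\tau_\ell\ge e^{-2\eta}\omega$. Moreover, $\ell\le J$ whenever $\omega>\tau_{J-1}$. The logarithm of the budget therefore falls by at most
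$$\xi=\tfrac12\log(1/\omega)+\tfrac12\log(1/\omega)\mathbf 1\{\omega\le\tau_{J-1}\}+5\eta.$$
By Eqs. (2) and (8), the conditional means of these nonnegative variables sum to at most $\lambda_\infty L_2+6S_0\eta L+O(1)$. Their conditional variances are bounded. Chebyshev's inequality for the centered martingale shows that $\sum\xi$ exceeds this bound by more than $\eta L$ with probability $O(1/L)$. Otherwise $\sum\xi\le\log(K/L^5)$ for large $L$, and the process does not stop. □

### B.4 The upper bound in Theorem 4.1

The early rounds use trajectory stitching, in the spirit of Fonteneau et al. (2010).

*Proof.* Suppose $\nu>0$. Fix $\alpha'\in(0,\alpha)$ and $\delta>0$ with $\lambda_\infty\alpha'+\delta<\nu$. Put $L_2=\lfloor\alpha'L\rfloor$ and $L_1=L-L_2$. Take $K$ from Proposition B.8, and put $p_*=e^{-\lambda_1L_1-\delta L}$.

For each unit, form $S+1$ disjoint groups of $\lceil(2K+L)/p_*\rceil$ records. Generate a history $h$ through the first $L_1$ rounds as follows. At an actionable stage, draw from the policy. At a natural stage, find the first record in a fresh group that matches the current history, and copy its next stage. Finally, take the first $K$ records matching $h$ in the last group and apply Proposition B.8. Return zero if any required match is missing.

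For the analysis, complete a failed history using the true kernels. The history then has exactly its law under $P^g$. The increments of $\log(1/P(h))$ have conditional means summing to at most $\lambda_1L_1$, and have bounded conditional variances. By Chebyshev's inequality, $P(h)\ge p_*$ with probability $1-O(1/L)$. On that event, every prefix also has probability at least $p_*$.

Each group is independent of the history it is asked to match. For a history of probability at least $p_*$, a Chernoff bound shows that the group supplies too few matches with probability at most $e^{-L/8}$. Failure therefore has probability $o(1)$. Given $h$ and success, the selected continuations are independent draws from the natural law after $h$, so the statistic has conditional mean $V_h+o(1)$. Since $V_h\in[0,1]$, the unit's estimate has bias $o(1)$, uniformly over $\mathcal P$.

The average over units has variance at most $e^{2CKL}/N$. This tends to zero because $KL=o(\log N)$. The number of records used per unit satisfies
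$$L^{-1}\log R\longrightarrow(1-\alpha')\lambda_1+\alpha'\lambda_\infty+2\delta.$$
Let $\delta\downarrow0$ and $\alpha'\uparrow\alpha$. Taking $\nu=\infty$ also bounds $R_\infty$.

If $\nu=0$, use $K=1$ and $p_*=e^{-(\lambda_1+\delta)L}$. Generate the history through the focal treatment, and copy $Y$ from a matching record. The same argument gives an estimate in $[0,1]$ with bias $o(1)$. Averaging $L$ copies built from disjoint records makes its variance vanish for every $N$, without changing the exponent.

Estimating the four regime values in this way gives the upper bounds for Eq. (1). □

### B.5 Exact risk and many peers

*Proof of Proposition 3.1.* Let $t\in I=[\kappa^{L+1},(1-\kappa)^{L+1}]$ be the probability that all $L+1$ bits are one. The value $V$ is the conditional mean of $Y$ on that event. Write $T$ for the Chebyshev value in the statement.

Choose $Q$ of degree $R$ with $Q(0)=1$ and $\|Q\|_I=1/T$. One record estimates $t(V-1/2)$ without bias. The other $R-1$ records estimate the polynomial $(1-Q(t))/t$ without bias. Their product, plus $1/2$, is bounded and has bias $-(V-1/2)Q(t)$. Averaging over units gives $\inf_N\mathfrak R(N,R)\le1/(2T)$.

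Conversely, draw $(t,s)$ on $I$ from Lemma B.2(b). Give the bits the mixture of Bernoulli$(\kappa)^{\otimes(L+1)}$ and Bernoulli$(1-\kappa)^{\otimes(L+1)}$ whose all-ones probability is $t$. Set $Y=(1+\sigma s)/2$ on that event, and make $Y$ a fair coin elsewhere. Every likelihood term that is odd in $\sigma$ is $s$ times a polynomial in $t$ of degree at most $R$ that vanishes at zero. Its expectation is zero, so the two data laws coincide. The prior mean values differ by $\mathbb Es=1/T$. Apply Lemma B.3. □

*Proof of Theorem 4.2.* For the upper bound, define budgets backward by
$$n_S=\lceil4\log(2mS/\varepsilon)\rceil,\qquad n_{i-1}=\lceil2n_i/\kappa\rceil+1\le3n_i/\kappa.$$
At stage $i$, use Eq. (3) with the single budget $n_i$ and the weight
$$w=\prod_j\Pr\{\mathrm{Bin}(n_{i-1}-1,\pi_j(x_j))\ge n_i\}.$$
At final histories, use $\mathbb E[Y\mid h]$. By Lemma B.6, the root functional has a bounded unbiased estimator from at most $(3/\kappa)^Sn_S$ records. Each binomial has mean at least $2n_i$, so a Chernoff bound gives $1-me^{-n_S/4}\le w\le1$. The bias for $V$ is at most $Sme^{-n_S/4}\le\varepsilon/2$. Averaging enough units gives risk at most $\varepsilon$.

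For the lower bound, relabel so that $b\ge1/2$. Draw independent pairs $(t_j,s_j)$, $j\le m$, from Lemma B.2(b) on $[\kappa,1-\kappa]$. Since $T_R(y)\le(2y)^R$ for $y\ge1$,
$$\rho:=\mathbb Es_j\ge\{(1-2\kappa)/2\}^R.$$
Use the $t_j$ as the first stage's probabilities, and make all later stages fair coins. Given first-stage bits $x$, let $Y$ be Bernoulli with mean
$$\tfrac12+\tfrac\sigma2\operatorname{sgn}\Big(\sum_jx_js_j\Big),\qquad\operatorname{sgn}0=0.$$

A likelihood term that is odd in $\sigma$ contains the product of these sign functions over an odd number of records. That product is an odd function of the signs $s_j$ of peers treated in at least one of those records. Every monomial in its multilinear expansion therefore contains some such $s_j$. The accompanying polynomial in $t_j$ has degree at most $R$ and is divisible by $t_j$, so the term has expectation zero. The two data laws coincide.

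Under the prior and the regime, the variables $x_js_j$ are independent, lie in $[-1,1]$, and have mean at least $\rho/2$. By Hoeffding's inequality, the prior mean values differ by at least $1-2e^{-m\rho^2/8}$. By Lemma B.3, risk at most $\varepsilon$ requires $m\rho^2\le8\log\{2/(1-2\varepsilon)\}$, whatever the value of $N$. Substituting the bound on $\rho$ proves the claim. □
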